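# Breakdown Frontiers When Anyone Can Change Rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sensitivity analysis for rank invariance asks how many units can change rank before a conclusion fails. The breakdown frontier of Masten and Poirier (2020) answers this when those units are spread evenly over ranks and covariates. We let them be anyone. For a binary treatment and continuous outcomes, we derive the sharp lower bound on the proportion who benefit when at most a share $t$ change rank. It is piecewise linear in $t$, with slopes in $\{0,-1/2,-2/3,-3/4,\dots\}$, and it gives a closed form frontier that can be an arbitrarily small fraction of the original one. The bound is sharp under unconfoundedness. It is also sharp under $c$-dependence, with $c$ below both treatment probabilities, if ranks are computed within treatment arms. For ranks pooled across arms we bracket the sharp bound within an interval of explicit width. We also show that the lower bound of Masten and Poirier is sharp for every distribution of the data if and only if $t+2c\le1$, and we tighten it beyond that threshold.

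## 1 Introduction

Rank invariance says that treatment leaves each unit at the same position in the outcome distribution. Combined with unconfoundedness, it point identifies the proportion of units who benefit from treatment. Masten and Poirier (2020), henceforth MP, relax both assumptions. A parameter $c$ measures selection on unobservables, and a parameter $t$ is the weight placed on an arbitrary copula. Their *breakdown frontier* is the largest $t$, at each $c$, for which a given conclusion survives.

It is natural to read $t$ as the share of the population that may violate rank invariance, and MP report their empirical results this way. But their assumption says more. It limits the share who change rank to $t$ *at every rank and in every covariate cell*. It therefore rules out a treatment that reshuffles only the middle of the distribution, or only the young. This leads to our question: how many units must change rank to overturn a conclusion, if they can be any units at all? In the terminology of Horowitz and Manski (1995), MP study contaminated rank invariance and we study corrupted rank invariance.

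### The bound

Suppose treatment is unconfounded. Under rank invariance, each unit who benefits has a *gain interval* $[Y_0,Y_1)$. Let $\pi$ be the share of such units. Let $\alpha_k$ be the largest share whose gain intervals can be hit by $k$ points, chosen separately in each covariate cell. We show that if at most a share $t$ change rank, the smallest possible value of $\mathbb P(Y_1>Y_0)$ is

$$
\sup_{k\ge1}\left\{\frac{\alpha_k}{k}+\Big(1-\frac1k\Big)(\pi-t)\right\}.
$$

The $k=1$ term is the bound of Makarov (1982). The other terms come from cycles. Take $k$ units with disjoint gain intervals. Give each the treated outcome of the unit below it, and give the lowest unit the treated outcome of the highest. Then $k$ units change rank and $k-1$ no longer benefit.

The resulting frontier can be far below MP's. If the two outcome distributions are normal and three standard deviations apart, MP's frontier for the claim that 90% benefit is $0.75$. Yet the claim can fail as soon as 20% of units change rank.

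### Interaction with selection

Allowing $c>0$ raises a second issue. One treatment assignment mechanism has to be consistent with both the worst marginal distributions and the worst copula. With ranks computed within treatment arms this is always possible, and our formula remains sharp (theorem 1). With the pooled ranks used by MP, it is possible when enough units keep their rank to carry all of the selection (theorem 2).

This has a consequence for MP's own model. Their theorem 1 states that their bounds are sharp for all $t$. We confirm this for the lower bound on the proportion who benefit when $t+2c\le1$, and give a counterexample for every other $(c,t)$. Their bounds remain valid throughout. Theorem 3 gives a tighter bound for $t+2c>1$, and a condition under which it is sharp.

Appendix A discusses related work. All proofs are in appendix B.

## 2 Model and identification

### Setup

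We observe a treatment $X\in\{0,1\}$, covariates $W$, and the outcome $Y=XY_1+(1-X)Y_0$. Write $p_w=\mathbb P(X=1\mid W=w)$, and let $G_x(\cdot\mid w)$ be the cdf of $Y$ given $X=x$, $W=w$. Fix $z\in\mathbb R$. We say a unit *benefits* if $Y_1-Y_0>z$, and we study

$$\theta=\mathbb P(Y_1-Y_0>z).$$

### Identifying assumptions

We keep MP's assumptions on outcomes and on selection.

**Assumption A1.** For $d,x\in\{0,1\}$ and all $w$, the cdf of $Y_d$ given $X=x$, $W=w$ is continuous. It is strictly increasing on its support, which is an interval that does not depend on $x$.

**Assumption A2** ($c$-dependence). For $d\in\{0,1\}$, $|\mathbb P(X=1\mid Y_d,W)-p_W|\le c$ almost surely, where $0\le c<\min\{p_w,1-p_w\}$ for all $w$.

Call a distribution of $(Y_1,Y_0,X,W)$ *admissible* if it satisfies A1 and A2 and generates the observed data.

Let $Z$ denote either $W$ or $(X,W)$, and define the ranks $R_d=F_{Y_d\mid Z}(Y_d\mid Z)$. We call them *pooled* when $Z=W$ and *arm-specific* when $Z=(X,W)$. The two coincide when $c=0$.

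**Definition 1.** For $t,\tau\in[0,1]$, say *$(t,\tau)$-rank invariance given $Z$* holds if

$$
\mathbb P(R_1\ne R_0)\le t\qquad\text{and}\qquad\mathbb P(R_1\ne R_0\mid R_0,Z)\le\tau\ \text{ almost surely.}
$$

The parameter $t$ limits how many units move, and $\tau$ limits how concentrated they are. Our main case is $\tau=1$, which leaves their identity unrestricted.

MP's assumption is the case $Z=W$, $\tau=t$. They require the conditional copula to be $(1-t)$ times the comonotone copula plus $t$ times another copula. This holds exactly when the conditional copula puts density at least $1-t$ along the diagonal.

### A benchmark population

Define

$$
q_1(u\mid w)=G_1^{-1}\Big(u-\frac{c\min\{u,1-u\}}{p_w}\,\Big|\,w\Big),\qquad
q_0(u\mid w)=G_0^{-1}\Big(u+\frac{c\min\{u,1-u\}}{1-p_w}\,\Big|\,w\Big).
$$

Masten and Poirier (2018) show that, under A1 and A2, the conditional quantile functions satisfy

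$$
Q_{Y_1\mid W}\ge q_1\qquad\text{and}\qquad Q_{Y_0\mid W}\le q_0.\tag{1}
$$

Let $U$ be uniform on $(0,1)$ given $W$, and set $Y_d^*=q_d(U\mid W)$. Assign treatment with probability

$$
e(U\mid W)=p_W-c+2c\,\mathbf 1\{U>1/2\}.
$$

Since $\int_0^ue(v\mid w)\,dv=p_wu-c\min\{u,1-u\}$, this *benchmark population* generates the data and is admissible. Define

$$
\pi=\mathbb P(Y_1^*-z>Y_0^*),\qquad
\alpha_k^Z=\mathbb E\Big[\sup_{y_1,\dots,y_k}\mathbb P\big(Y_0^*\le y_j<Y_1^*-z\text{ for some }j\mid Z\big)\Big].
$$

These quantities are identified. To compute $\alpha_k^Z$, let $a$ and $b$ be the cdfs of $Y_1^*-z$ and $Y_0^*$ given $Z$. The inner supremum then equals

$$
\sup_{y_1\le\dots\le y_k}\ \sum_{j=1}^k\big[b(y_j)-\max\{a(y_j),b(y_{j-1})\}\big]_+,\qquad b(y_0):=0.\tag{2}
$$

Our bound is

$$
L^Z(t,\tau)=\sup_{k\ge1}\left\{\pi-\Big(1-\frac1k\Big)t-\frac\tau k\big(\pi-\alpha_k^Z\big)\right\}.\tag{3}
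$$

Its dependence on $c$ and $z$ is left implicit.

### Partial identification with arm-specific ranks

**Theorem 1.** Let $Z=(X,W)$ and $t,\tau\in[0,1]$. The minimum of $\theta$ over admissible distributions satisfying $(t,\tau)$-rank invariance given $Z$ is $L^Z(t,\tau)$.

The proof also describes the shape of the bound. Let $\alpha_0^Z=0$, and put

$$
\lambda_k=\alpha_k^Z-\alpha_{k-1}^Z,\qquad t_k=k\lambda_k+\pi-\alpha_k^Z.
$$

Then $t_k$ decreases from $t_1=\pi$ to zero. The $k$th term in (3) is the largest for $t\in[\tau t_{k+1},\tau t_k]$, and the first term is the largest for all $t\ge\tau t_2$. So the worst case uses the longest cycles first and moves to shorter ones as $t$ grows.

Sharp upper bounds follow by symmetry. If $\tilde L(z)$ denotes the bound with the treatment labels exchanged, the supremum of $\theta$ is $1-\lim_{\varepsilon\downarrow0}\tilde L(-z-\varepsilon)$.

### Partial identification with pooled ranks

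Let $L^*(t,\tau)$ be the infimum of $\theta$ over admissible distributions satisfying $(t,\tau)$-rank invariance given $W$.

**Theorem 2.** For all $t,\tau\in[0,1]$,

$$
L^W(t,\tau)\ \le\ L^*(t,\tau)\ \le\ L^W(t,\tau)+(\tau+2c-1)_+\,\alpha_1^W.
$$

If $\tau+2c\le1$, then $L^W(t,\tau)$ is attained.

Treatment probabilities in the benchmark population vary over a range of $2c$. The units who never move have mass $1-\tau$ at each rank, so they can account for all of this variation when $2c\le1-\tau$.

When $\tau=1$, a standard assumption gives an exact answer for all $c$ allowed by A2. Following Chernozhukov and Hansen (2005), say *rank similarity* holds if the two pooled ranks have the same distribution given $(X,W)$. It is implied by unconfoundedness, and also by rank invariance.

**Corollary 1.** The minimum of $\theta$ over admissible distributions that satisfy rank similarity, and in which at most a share $t$ change pooled rank, is $L^{(X,W)}(t,1)$.

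Now consider MP's model, $\tau=t$. Since $\alpha_k^W\le k\alpha_1^W$ and $\pi\le1$, the first term in (3) is the largest, and

$$
L^W(t,t)=(1-t)\pi+t\alpha_1^W.\tag{4}
$$

This is MP's lower bound. By theorem 2 it is sharp when $t+2c\le1$. The next example shows that this threshold cannot be improved.

**Example 1.** Take no covariates, $z=0$, $\mathbb P(X=1)=1/2$ and $0<c<1/2$. Let $\delta=1/2+c$. Let $Y$ be uniform on $[0,1]$ given $X=0$ and uniform on $[\delta,1+\delta]$ given $X=1$. Then

$$
q_1(u)-q_0(u)=\delta-4c\min\{u,1-u\}>0,\qquad q_1(u)=q_0(u+1/2)\ \text{ for }u<1/2.
$$

Hence $\pi=1$ and $\alpha_1^W=1/2$, so (4) equals $1-t/2$.

By A1, every unit has $Y_0\le1$ and $Y_1\ge\delta$. So every treated unit with $Y>1$ benefits, as does every untreated unit with $Y<\delta$. These units are a share $\delta$ of each arm. Thus every admissible distribution has

$$
\theta\ge\tfrac12+c=\big(1-\tfrac t2\big)+(t+2c-1)\,\alpha_1^W.
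$$

Whenever $t+2c>1$, MP's bound is therefore not sharp, and the upper inequality in theorem 2 holds with equality.

The failure is not special to this example. In the next result, $a$ and $b$ are the cdfs of $Y_1^*-z$ and $Y_0^*$ given $W=w$, and $H$ is the cdf of $Y-zX$ given $W=w$.

**Theorem 3.** Suppose $t+2c>1$.

1. We have
$$
L^*(t,t)\ge(1-t)\pi+\mathbb E\sup_{y'\le y}\Big\{t\,[b(y)-a(y')]-[H(y)-H(y')]\Big\}.\tag{5}
$$

2. The right side of (5) is at least (4). It is strictly larger if, for a set of $w$ with positive probability, $b-a$ has a maximizer $y$ such that $a(y)<1/2<b(y)$ and both $G_0(\cdot\mid w)$ and $G_1(\cdot+z\mid w)$ have positive derivatives at $y$.

3. Let $r(u\mid w)=p_w-c+(t+2c-1)\mathbf 1\{u>1/2\}$. Suppose that, for almost all $w$, each of the functions
$$
y\mapsto\int_{(a(y),b(y)]}r\,du\qquad\text{and}\qquad y\mapsto\int_{(a(y),b(y)]}(t-r)\,du
$$
has a maximizer with $a(y)\le1/2\le b(y)$. Then (5) is an equality.

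For instance, part 2 applies to a positive normal location shift with $z=0$ and small $c>0$. Part 3 applies to example 1.

### Breakdown frontiers

Consider the conclusion $\theta\ge\underline p$. Fix $Z$ and drop it from the notation. When anyone can change rank, the frontier at a given $c$ is

$$
\mathrm{BF}=\sup\{t\in[0,1]:L(t,1)\ge\underline p\}.
$$

It is exact when $c=0$, when ranks are arm-specific, and in the setting of corollary 1. With $Z=W$ and $c>0$ it is a lower bound on the exact frontier.

We compare it with

$$
\mathrm{bf}=\frac{\pi-\underline p}{\pi-\alpha_1},
$$

which solves $L(t,t)=\underline p$. For $Z=W$ this is MP's frontier. If $\underline p\le\alpha_1$, the conclusion holds for every $t$. If $\underline p>\pi$, it already fails at $t=0$.

**Corollary 2.** Suppose $\alpha_1<\underline p<\pi$. Then

$$
\mathrm{BF}=\pi-\underline p+\sup_{k\ge2}\frac{\alpha_k-\underline p}{k-1}
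$$

and

$$
\pi-\alpha_1\ \le\ \frac{\mathrm{BF}}{\mathrm{bf}}\ \le\ \min\{\pi,\ 2(\pi-\alpha_1)\}.
$$

Moreover, $\mathrm{BF}=\mathrm{bf}$ if and only if $\alpha_K=K\alpha_1=1$ for some integer $K$.

So the two frontiers agree only in a knife-edge case. In general their ratio is within a factor of two of $\pi-\alpha_1$, the gap between the rank invariant value and the Makarov bound.

## 3 Estimation

Estimate $a$ and $b$ by substituting the empirical versions of $G_x$ and $p_w$. Insert these in (2) and average over the sample to obtain $\hat\alpha_k$. Given an estimator $\hat\pi$, define $\hat L$ by (3) and let $\widehat{\mathrm{BF}}=\sup\{t\in[0,1]:\hat L(t,1)\ge\underline p\}$. Although (3) has infinitely many terms, no truncation is needed for the following rate.

**Proposition 1.** Suppose A1 and A2 hold, $W$ has finite support, and we observe a random sample of size $N$. Suppose $\hat\pi-\pi=O_p(N^{-1/2})$. Then

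$$\sup_{t,\tau}|\hat L(t,\tau)-L(t,\tau)|=O_p(N^{-1/2}).$$

If $\alpha_1<\underline p<\pi$, then also $\widehat{\mathrm{BF}}-\mathrm{BF}=O_p(N^{-1/2})$.

MP provide such an estimator $\hat\pi$ under their support and smoothness assumptions.

## 4 Numerical illustration

Let $c=z=0$, with no covariates, $Y_0\sim N(0,1)$ and $Y_1\sim N(\delta,1)$ for $\delta>0$. Then $\pi=1$. Each threshold covers an interval of $Y_0^*$ values of length $\delta$. It is best to place $k$ such intervals side by side around zero, so $\alpha_k=2\Phi(k\delta/2)-1$. Corollary 2 gives the following values.

| $\delta$ | $\underline p$ | MP's frontier, bf | Anyone can change rank, BF |
|---|---|---|---|
| 1 | 0.50 | 0.81 | 0.68 |
| 1 | 0.75 | 0.41 | 0.32 |
| 2 | 0.75 | 0.79 | 0.45 |
| 2 | 0.90 | 0.32 | 0.15 |
| 3 | 0.90 | 0.75 | 0.20 |

As $\delta\to\infty$ we have $\alpha_1\to1$. The ratio $\mathrm{BF}/\mathrm{bf}$ then tends to zero, uniformly over $\underline p\in(\alpha_1,1)$.

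Corollary 2 also applies to MP's study of child soldiering, where they estimate $\pi$ to be $0.67$ at $c=0$. Take that value, and any claim whose frontier at $c=0$ lies strictly between zero and one. The share of the population that can safely change rank is then at most $0.67$ times their frontier.

## 5 Conclusion

### Summary

Robustness to failures of rank invariance depends on who changes rank as well as on how many do. Formula (3) covers both dimensions. It recovers MP's bound when movers are spread evenly, and it gives a closed form frontier when they are unrestricted. The same analysis shows that MP's lower bound is sharp for all data exactly when $t+2c\le1$.

### Remaining cases

With pooled ranks and $\tau+2c>1$, we determine the sharp bound only in the settings of corollary 1 and theorem 3, part 3. Otherwise we have only the inequalities of theorems 2 and 3. We also do not construct confidence bands for the new frontier.

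## A Related literature

The closest work is MP, which treats $\tau=t$ with pooled ranks. Masten, Poirier, and Ren (2025) derive sharp bounds on the distribution of treatment effects under $c$-dependence with an unrestricted copula. This corresponds to $t=\tau=1$ in theorem 1, and we follow them in conditioning the copula on $(X,W)$. The failure of (4) to be sharp at $t=1$ is implicit in their analysis. They do not consider partial rank invariance.

With known marginals and no restriction on dependence, the bounds are due to Makarov (1982), Rüschendorf (1982), and Frank, Nelsen, and Schweizer (1987). Fan and Park (2010) apply them to treatment effects. Heckman, Smith, and Clements (1997) measure departures from rank invariance by rank correlation, and Liang (2026) uses a rank stickiness parameter to select a single coupling. Kim (2014) and Côté and Wang (2026) impose support restrictions such as monotone treatment response. Kim's bounds also use several thresholds at once. None of these papers bounds the share who change rank.

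The distinction between random and arbitrary violations of an assumption is that of Horowitz and Manski (1995). Bonvini and Kennedy (2022) make a similar distinction for the share of confounded units.

Our proofs adapt three classical ideas. First, gain intervals form a partial order, and $\alpha_k$ measures the largest union of $k$ antichains. Lemma 1 is the analog for this order of the concavity theorem of Greene and Kleitman (1976). Second, the first step of lemma 2 is a continuous form of linear programming duality for interval matrices, which are totally unimodular (Fulkerson and Gross 1965). Third, its second step uses the cyclic shift that attains the Makarov bound.

## B Proofs

### Preliminary lemmas

Let $\mu$ be an atomless probability measure on $(0,1)$, and let $f_0,f_1:(0,1)\to\mathbb R$ be nondecreasing. Define

$$
I_y=\{u:f_0(u)\le y<f_1(u)\},\qquad S=\{u:f_1(u)>f_0(u)\}.
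$$

Each $I_y$ is an interval, and $S$ is the union of the $I_y$ over rational $y$. In lemmas 1 and 2, write

$$
\pi=\mu(S),\qquad\alpha_k=\sup_{y_1,\dots,y_k}\mu(I_{y_1}\cup\dots\cup I_{y_k}),\qquad\alpha_0=0,\qquad\lambda_k=\alpha_k-\alpha_{k-1}.
$$

**Lemma 1.** The sequence $\lambda_k$ is nonincreasing, and $\alpha_k\uparrow\pi$.

*Proof.* Take a family of $k-1$ thresholds and a family of $k+1$ thresholds, with unions $A$ and $B$. Sort all $2k$ thresholds. Let $A'$ and $B'$ be the unions generated by those in odd and even positions.

A point $u$ lies in $I_y$ exactly when $y\in[f_0(u),f_1(u))$. So the thresholds covering $u$ are consecutive in the sorted list. Hence a point of $A\cap B$ lies in both $A'$ and $B'$, and a point of $A\cup B$ lies in at least one of them. Therefore

$$\mu(A)+\mu(B)\le\mu(A')+\mu(B')\le2\alpha_k.$$

Taking suprema gives $\lambda_{k+1}\le\lambda_k$. The limit holds because $S$ is a countable union of the sets $I_y$. ∎

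**Lemma 2.** For each $k\ge1$, let $m=k\lambda_k+\pi-\alpha_k$. There is a pair $(U_1,U_0)$ with both marginals $\mu$ such that

$$
\mathbb P(U_1\ne U_0)\le m\qquad\text{and}\qquad\mathbb P\big(f_1(U_1)>f_0(U_0)\big)\le\pi-m+\lambda_k.
$$

*Proof.* Put $h=\lambda_k$, and note that $h\le m$.

*Step 1: choosing the movers.* For $u\in[0,1]$ define

$$
V(u)=\inf_{j\ge0,\ y_1,\dots,y_j}\Big\{jh+\mu\big((S\cap(0,u])\setminus(I_{y_1}\cup\dots\cup I_{y_j})\big)\Big\}.
$$

Then $V(0)=0$, and $0\le V(v)-V(u)\le\mu(S\cap(u,v])$ for $u\le v$. So $V$ is the distribution function of a measure $\nu\le\mu$ concentrated on $S$.

Suppose $I_y$ has endpoints $u\le v$. Adding $y$ to any family of thresholds shows that $V(v)\le V(u)+h$. Hence

$$\nu(I_y)\le h\quad\text{for all }y.\tag{6}$$

The total mass of $\nu$ is $V(1)=\inf_j\{jh+\pi-\alpha_j\}$. By lemma 1 this infimum is attained at $j=k$, so it equals $m$.

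*Step 2: moving them.* Place the measure $\mu-\nu$ on the diagonal $U_1=U_0$. Let $\xi(v)=\inf\{u:V(u)\ge v\}$, which maps Lebesgue measure on $(0,m)$ to $\nu$. For $v\in(0,m)$, pair

$$U_0=\xi(v)\qquad\text{with}\qquad U_1=\xi\big((v-h)\bmod m\big).$$

Both marginals are $\mu$, and at most mass $m$ is off the diagonal.

We claim that $f_1(\xi(v-h))\le f_0(\xi(v))$ for almost all $v>h$. The monotone function $f_1\circ\xi$ is continuous at $v-h$ for all but countably many $v$. Suppose the claim fails at such a $v$, and let $y=f_0(\xi(v))$. Then $f_1(\xi(v'))>y$ for some $v'<v-h$. By monotonicity, $\xi$ maps all of $[v',v]$ into $I_y$. Thus $\nu(I_y)>h$, contradicting (6).

So the event $f_1(U_1)>f_0(U_0)$ receives mass at most $h$ from the shifted part, and mass $\pi-m$ from $\mu-\nu$. ∎

Now let $(U,Z)$ be any pair such that the law $\mu_Z$ of $U\in(0,1)$ given $Z$ is atomless. Allow $f_0$ and $f_1$ to depend measurably on $Z$. Write $\pi(Z)$ and $\alpha_k(Z)$ for the quantities above, and $\pi$, $\alpha_k$, $\lambda_k$ for the expectations. All suprema and infima over thresholds can be restricted to rationals, because $\mathbf 1_{I_{y'}}\to\mathbf 1_{I_y}$ pointwise as $y'\downarrow y$. The construction in lemma 2 is therefore measurable in $Z$.

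**Lemma 3.** Let $t\ge0$ and $\tau\in[0,1]$. Consider all $(U_1,U_0,Z)$ such that each $(U_d,Z)$ has the law of $(U,Z)$, $\mathbb P(U_1\ne U_0)\le t$, and $\mathbb P(U_1\ne U_0\mid U_0,Z)\le\tau$. The minimum of $\mathbb P(f_1(U_1)>f_0(U_0))$ is

$$
\sup_{k\ge1}\ell_k(t),\qquad\text{where}\quad\ell_k(t)=\pi-\Big(1-\frac1k\Big)t-\frac\tau k(\pi-\alpha_k).
$$

*Proof.* *Lower bound.* Condition on $Z$. Define

$$
\nu(A)=\mathbb P(U_0\in A,\ U_1\ne U_0\mid Z),\qquad\beta=\mathbb P\big(f_1(U_1)>f_0(U_0),\ U_1\ne U_0\mid Z\big).
$$

Then $\nu\le\tau\mu_Z$. Since $U_1$ and $U_0$ have the same conditional law, we also have $\nu(A)=\mathbb P(U_1\in A,\ U_1\ne U_0\mid Z)$. Integrate the inequality

$$\mathbf 1\{f_0(U_0)\le y\}-\mathbf 1\{f_1(U_1)\le y\}\le\mathbf 1\{f_1(U_1)>f_0(U_0)\}$$

over the event $U_1\ne U_0$. This gives $\nu(f_0\le y)-\nu(f_1\le y)\le\beta$.

The sets $\{f_0\le y\}$ and $\{f_1\le y\}$ are initial segments of $(0,1)$, so they are nested. If $I_y$ is nonempty, the left side therefore equals $\nu(I_y)$. Hence $\nu(I_y)\le\beta$ for every $y$.

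Cover part of $S$ by $k$ of these intervals, and use $\nu\le\tau\mu_Z$ on the remainder. Optimizing over the thresholds gives

$$\nu(S)\le k\beta+\tau\big(\pi(Z)-\alpha_k(Z)\big).$$

It follows that

$$
\mathbb P\big(f_1(U_1)>f_0(U_0)\mid Z\big)=\pi(Z)-\nu(S)+\beta\ \ge\ \pi(Z)-\Big(1-\frac1k\Big)\nu(S)-\frac\tau k\big(\pi(Z)-\alpha_k(Z)\big).
$$

Take expectations and use $\mathbb E\,\nu(S)\le t$ to obtain $\ell_k(t)$.

*Attainment for $\tau=1$.* Let $t_k=k\lambda_k+\pi-\alpha_k$. Then $t_1=\pi$, and $t_k-t_{k+1}=k(\lambda_k-\lambda_{k+1})\ge0$. Also $t_k\to0$, because $\alpha_k\to\pi$ and because $\lambda_k$ is monotone and summable.

Apply lemma 2 with the same $k$ at every value of $Z$. This gives a coupling that moves mass at most $t_k$, with objective at most $B_k=\pi-t_k+\lambda_k$. Substitution shows that

$$\ell_k(t_k)=B_k\qquad\text{and}\qquad\ell_k(t_{k+1})=B_{k+1}.$$

So for $t\in[t_{k+1},t_k]$, a mixture of the $k$th and $(k+1)$th couplings is feasible and has objective at most $\ell_k(t)$. For $t\ge t_1$, the first coupling gives $B_1=\ell_1(t)$. For $t=0$, take $U_1=U_0$ and note that $\ell_k(0)\to\pi$. Combined with the lower bound, this proves attainment and identifies the maximizing $k$ for each $t>0$.

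*Attainment for $\tau<1$.* The case $\tau=0$ is trivial. Otherwise, with probability $\tau$ use the coupling just constructed for the budget $t/\tau$. With probability $1-\tau$ set $U_1=U_0$. Both constraints hold, and the objective is

$$
(1-\tau)\pi+\tau\sup_k\Big\{\pi-\Big(1-\frac1k\Big)\frac t\tau-\frac{\pi-\alpha_k}k\Big\}=\sup_k\ell_k(t).\qquad∎
$$

### Proofs for section 2

Throughout, $f_0=q_0(\cdot\mid W)$, $f_1=q_1(\cdot\mid W)-z$, and $(U,X,W)$ has its benchmark law. Admissibility depends only on the separate laws of $(Y_1,X,W)$ and $(Y_0,X,W)$. Hence:

> $(*)$ If each $(U_d,X,W)$ has the law of $(U,X,W)$, then setting $Y_d=q_d(U_d\mid W)$ gives an admissible distribution. Its pooled ranks are $U_1$ and $U_0$.

**Proof of theorem 1.** Take an admissible distribution satisfying the rank restriction. By (1), $Y_1$ stochastically dominates $Y_1^*$ given $W$. Their laws agree given $X=1$ and $W$, so the dominance also holds given $X=0$ and $W$. In the same way, $Y_0^*$ dominates $Y_0$ within each arm.

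Set $U_d=Q_{U\mid Z}(R_d\mid Z)$. Then $Y_1\ge q_1(U_1\mid W)$ and $Y_0\le q_0(U_0\mid W)$ almost surely. The map $Q_{U\mid Z}$ is strictly increasing, so $(U_1,U_0,Z)$ satisfies the constraints of lemma 3. Hence $\theta\ge L^Z(t,\tau)$.

Conversely, apply $(*)$ to the minimizer in lemma 3. Its arm-specific ranks are $F_{U\mid Z}(U_d\mid Z)$. These satisfy definition 1, and $\theta=L^Z(t,\tau)$. ∎

**Proof of theorem 2.** For the first inequality, use (1) and apply lemma 3 with $Z=W$ and $U_d=R_d$.

For the second, the case $\tau=0$ is trivial, so let $\tau>0$. Define

$$
\gamma=(\tau+2c-1)_+,\qquad\rho_w=\min\{\tau,\ p_w-c\},\qquad r(u\mid w)=\rho_w+\gamma\mathbf 1\{u>1/2\}.
$$

We check that

$$0\le r\le\tau\qquad\text{and}\qquad0\le e-r\le1-\tau.\tag{7}$$

If $\gamma=0$, then $r=\rho_w$ and $0\le e-r\le\max\{2c,\ p_w+c-\tau\}\le1-\tau$. If $\gamma>0$, then $\tau>1-2c>p_w-c$, so $\rho_w=p_w-c$. In that case $e-r=(1-\tau)\mathbf 1\{u>1/2\}$, and $r\le p_w+c-1+\tau<\tau$.

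By (7), we can add a binary variable $M$ to the benchmark population with

$$
\mathbb P(M=1\mid U,W)=\tau,\qquad\mathbb P(M=1,X=1\mid U,W)=r(U\mid W).
$$

On $M=0$, set $U_1=U_0=U$. On $M=1$, use the minimizer of lemma 3 for that subpopulation, with $Z=(X,W)$, budget $t/\tau$, and cap $1$.

Each $(U_d,M,X,W)$ has the law of $(U,M,X,W)$. By $(*)$ the resulting distribution is admissible. It satisfies $(t,\tau)$-rank invariance given $W$, since only units with $M=1$ move. Because $M$ is independent of $(U,W)$,

$$
\theta=\sup_k\Big\{\pi-\Big(1-\frac1k\Big)t-\frac{\tau\pi-A_k}k\Big\},\qquad
A_k=\mathbb E\Big[\sup_J\int_Jr\,du+\sup_J\int_J(\tau-r)\,du\Big],\tag{8}
$$

where $J$ ranges over unions of $k$ intervals $I_y$.

We have $r\le\rho_w+\gamma$ and $\tau-r\le\tau-\rho_w$, so $A_k\le(\tau+\gamma)\alpha_k^W$. Lemma 1 gives $\alpha_k^W\le k\alpha_1^W$. Hence $\theta\le L^W(t,\tau)+\gamma\alpha_1^W$. When $\gamma=0$, this distribution attains $L^W(t,\tau)$. ∎

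**Proof of corollary 1.** Under rank similarity and A1, the two arm-specific ranks are the same strictly increasing function of the two pooled ranks, given $(X,W)$. So a unit changes one kind of rank exactly when it changes the other. Theorem 1 gives the lower bound. The minimizer constructed there satisfies rank similarity, by $(*)$. ∎

**Proof of theorem 3.** Condition on $W=w$, and write $\pi(w)$ for the Lebesgue measure of $S$.

*Part 1.* Take an admissible distribution satisfying $(t,t)$-rank invariance given $W$. Let $\tilde a$ and $\tilde b$ be its cdfs of $Y_1-z$ and $Y_0$. By (1), $\tilde a\le a$ and $\tilde b\ge b$.

Units with $R_1=R_0\in S$ benefit, so the conditional probability of benefit is at least $(1-t)\pi(w)$. It therefore suffices to consider pairs $y'\le y$ with $b(y)\ge a(y')$. Define

$$
D=X\big[\mathbf 1\{Y_0\le y\}-\mathbf 1\{Y_1-z\le y\}\big]+(1-X)\big[\mathbf 1\{Y_0\le y'\}-\mathbf 1\{Y_1-z\le y'\}\big].
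$$

The first term has mean $\tilde b(y)-H(y)$, and the second has mean $H(y')-\tilde a(y')$.

If $D=1$, the unit benefits, and also $R_0\le\tilde b(y)$ and $R_1\ge\tilde a(y')$. Let $E$ be the event $R_1=R_0\in S\setminus[\tilde a(y'),\tilde b(y)]$. On $E$ the unit benefits and $D\le0$. Hence

$$\mathbf 1\{Y_1-Y_0>z\}\ge D+\mathbf 1_E.$$

The rank restriction gives $\mathbb P(E)\ge(1-t)[\pi(w)-\tilde b(y)+\tilde a(y')]$. So the conditional probability of benefit is at least

$$(1-t)\pi(w)+t\,[\tilde b(y)-\tilde a(y')]-[H(y)-H(y')].$$

Now use $\tilde b\ge b$ and $\tilde a\le a$, take the supremum, and integrate over $w$.

*Part 2.* Restricting the supremum to $y'=y$ gives (4). Near a point with $a<1/2<b$, the benchmark treatment probabilities imply

$$H=(p_w-c)\,a+(1-p_w)-(1-p_w-c)(1-b).$$

At the stated maximizer, $a$ and $b$ are differentiable with $a'=b'>0$, so $H'=(1-2c)\,b'$. Hold $y'$ at this point and increase $y$. The expression in braces in (5) then has derivative $(t+2c-1)\,b'>0$.

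*Part 3.* In (8) with $\tau=t$, we have $A_k\le kA_1$ by lemma 1, and $\pi\le1$. So the first term is the largest, and that construction gives $\theta=(1-t)\pi+A_1$.

Let $y$ and $y'$ be the assumed maximizers for $r$ and $t-r$. We first show that we may take $y'\le y$. Suppose $y<y'$, and let $\Delta_a=a(y')-a(y)\ge0$ and $\Delta_b=b(y')-b(y)\ge0$. Optimality of $y$ and of $y'$ gives

$$
(\rho_w+\gamma)\Delta_b\le\rho_w\Delta_a\qquad\text{and}\qquad(t-\rho_w)\Delta_a\le(t-\rho_w-\gamma)\Delta_b.
$$

Since $0<\rho_w<\rho_w+\gamma<t$, these force $\Delta_a=\Delta_b=0$. We can then replace $y'$ by $y$.

Next, $\int_{I_y}e\,du=b(y)-H(y)$ and $\int_{I_{y'}}(1-e)\,du=H(y')-a(y')$, by the computation in part 1 applied to the benchmark population. Also

$$r=e-(1-t)\mathbf 1\{u>1/2\},\qquad t-r=1-e-(1-t)\mathbf 1\{u\le1/2\}.$$

The endpoints of both intervals lie on either side of $1/2$, so

$$
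\int_{I_y}r\,du+\int_{I_{y'}}(t-r)\,du=t\,[b(y)-a(y')]-[H(y)-H(y')].
$$

Thus $(1-t)\pi+A_1$ is at most the right side of (5). Part 1 gives equality. ∎

**Proof of corollary 2.** With $\tau=1$, we have $\ell_1=\alpha_1<\underline p$. For $k\ge2$, the inequality $\ell_k(t)\ge\underline p$ is equivalent to

$$t\le\pi-\underline p+\frac{\alpha_k-\underline p}{k-1}.$$

The supremum defining $L$ is attained for $t>0$, so this gives the formula. Letting $k\to\infty$ shows that $\mathrm{BF}\ge\pi-\underline p=(\pi-\alpha_1)\,\mathrm{bf}$.

The function $L(\cdot,1)$ is convex. It decreases strictly from $\pi$ at $0$ to $\alpha_1$ at $t_2$, and is constant afterwards. Convexity gives $L(t_2\,\mathrm{bf},1)\le\underline p$, so $\mathrm{BF}\le t_2\,\mathrm{bf}$. Here $t_2=\pi-\alpha_1+\lambda_2$, and $\lambda_2\le\min\{\alpha_1,\pi-\alpha_1\}$. This proves the upper bound on the ratio.

Suppose $\mathrm{BF}=\mathrm{bf}$. Then $t_2=1$, and hence $\pi=1$. The convex function $L(\cdot,1)$ meets its chord over $[0,1]$ at an interior point, so it equals $1-(1-\alpha_1)t$. This line must be one of the $\ell_K$. Comparing slopes and intercepts gives $\alpha_1=1/K$ and $\alpha_K=1$.

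Conversely, these two equalities give $\ell_K(t)=1-(1-\alpha_1)t$. Then $\mathrm{BF}\ge\mathrm{bf}$, and the upper bound on the ratio gives equality. ∎

### Proofs for section 3

**Proof of proposition 1.** For $Z=W$, inverting $q_1$ and $q_0$ gives

$$
a(y)=\min\Big\{\frac{p_wG_1}{p_w-c},\ \frac{p_wG_1+c}{p_w+c}\Big\},\qquad
b(y)=\max\Big\{\frac{(1-p_w)G_0}{1-p_w+c},\ \frac{(1-p_w)G_0-c}{1-p_w-c}\Big\},
$$

where $G_1$ is evaluated at $y+z$ and $G_0$ at $y$. The arm-specific cdfs either equal $G_1$ or $G_0$, or are obtained by subtracting the observed arm from these expressions and rescaling.

By A2, all of these maps are Lipschitz in $(G_x,p_w)$ near the true $p_w$. So the largest sup-norm error $\varepsilon_N$ in the estimates of $a$ and $b$ is $O_p(N^{-1/2})$.

Each summand in (2) changes by at most $2\varepsilon_N$. The finitely many cell probabilities are also estimated at rate $N^{-1/2}$. Hence

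$$\sup_k\frac{|\hat\alpha_k-\alpha_k|}{k}=O_p(N^{-1/2}).$$

The coefficients on $\pi$ and on $\alpha_k/k$ in (3) lie in $[0,1]$. Thus $\eta_N=\sup_{t,\tau}|\hat L-L|$ is $O_p(N^{-1/2})$.

Finally, $L(\cdot,1)$ has slope at most $-1/2$ until it reaches $\alpha_1$. So whenever $\eta_N<\min\{\underline p-\alpha_1,\ \pi-\underline p\}$, we have $|\widehat{\mathrm{BF}}-\mathrm{BF}|\le2\eta_N$. ∎
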